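\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}_q}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Jointly Secure Multiple Key-Cast:\\ The Worst-Case Capacity Region of\\ $d$-Vertex Connected Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure multiple key-cast, each of $m$ terminal sets obtains a key that is hidden from an eavesdropper observing $\ell$ other nodes. Secrecy is required for one key at a time, and the known rate-optimal code lets the eavesdropper learn a linear relation between any two keys. We ask what it costs to make every $r$ keys \emph{jointly} secret.
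We consider noiseless acyclic networks with unit-capacity edges, in which only the sources generate randomness and every other node is $d$-vertex connected from each source, with $d>\ell$. For all $d,\ell,r$, and $m$, we determine the set of rate tuples that are achievable on every such network. It is an explicit polytope, and it is the capacity region of one particular network. Besides cut bounds, it has inequalities that account for what eavesdropped terminals must download. It does not change if the eavesdropper also observes all sources but one.
In particular, the rate $d-\ell$ per key is retained for any number of keys whenever $r\le\frac{\sqrt{17}-1}{8}(d-\ell)$, and this constant is the best possible. Joint secrecy of all $m$ keys can be guaranteed exactly when each rate is at most $d-\ell$ and the rates sum to at most $\binom{d-\ell+1}{2}$.
\end{abstract}

\section{Introduction}
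Secret keys are seldom used in isolation. When a network supplies keys to several groups of users, the groups encrypt at the same time, and some keys are eventually exposed. The remaining traffic is safe if the keys are independent \emph{given what the eavesdropper saw} while they were being distributed. Secrecy of each key on its own does not ensure this.

We study this issue for multiple key-cast over noiseless networks \cite{LE22,LE23}, where source nodes generate randomness and each of $m$ disjoint terminal sets decodes its own key. Sayyari and Langberg \cite{SL} showed that if every node of an acyclic network is $d$-vertex connected from a single source, then any number of keys of rate $d-\ell$ can be delivered, each one hidden from any $\ell$ non-source nodes outside its terminal set. They also showed that no higher rate can be guaranteed.

These keys are not jointly secret. For $d=2$ and $\ell=1$, they have the form $K_i=a+\alpha_i b$, with $a,b$ random and $\alpha_i$ public, and every intermediate node knows $a+\alpha b$ for its own label $\alpha$. Such a node therefore knows a linear combination of $K_1$ and $K_2$. If the two keys serve as one-time pads, the ciphertexts give it the same combination of the plaintexts. If one key is exposed, it learns all the others. A leak of this kind occurs for all $d$ and $\ell$ (Remark~\ref{R:leak}).

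We call a code \emph{$r$-jointly secure} if any $r$ keys whose terminals are not observed are independent of each other and of the eavesdropper's view. The case $r=1$ is the requirement of \cite{SL}. Which rates does $d$-vertex connectivity guarantee for $r>1$?

We answer this question for all parameters, in the network model of \cite{SL}. Put $h=d-\ell$, and let $R(I)$ be the total rate of the keys indexed by $I$. Split a set $A$ of indices, in order of decreasing rate, into groups $A_0,A_1,\dots$ of size $r$. A rate tuple is achievable on every $d$-vertex connected acyclic network if and only if every rate is at most $h$ and
\begin{equation}\label{eq:intro}
R(I)+\sum_{b\ge0}\frac{h+|A|}{h+br}\,R(A_b)\le\binom{h+|A|+1}{2}
\end{equation}
for all disjoint $A$ and $I$ with $|A|\le\ell$ and $1\le|I|\le r$.

For $A=\emptyset$, this is a cut bound. The other inequalities have a different origin. A terminal must download more than its key, because some of its parents may be observed. Joint secrecy limits how much the downloads of different terminals can overlap. An eavesdropper located at the terminals indexed by $A$ collects these downloads, and thereby uses up much of the randomness that the network is able to deliver.

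Section~\ref{S:model} gives the model, and Section~\ref{S:lemmas} collects the lemmas that we need. Section~\ref{S:main} proves the converse, for arbitrary codes, and constructs linear codes that meet it. Section~\ref{S:cost} evaluates the region in the main special cases. It shows, in particular, that for some $r$ proportional to $d-\ell$, joint secrecy costs no rate at all.

\subsection{Relation to prior works}

\paragraph{Key-cast}
Langberg and Effros introduced key-cast in \cite{LE22}, and treated multiple keys with one eavesdropping node in \cite{LE23}. The closest work to ours is \cite{SL}. In addition to the single-source rate $d-\ell$, it obtains the rate $(d-\ell)(|\mathcal S|-x)/|\mathcal S|$ when $x$ of the $|\mathcal S|$ sources may be observed. Active adversaries are treated in \cite{SL2}. In \cite{LE23,SL,SL2}, secrecy is defined key by key.

The closing remarks of \cite{LE23} name $k$-wise independence of the keys, under stronger eavesdroppers, as a topic for further study. That property is weaker than ours, since it does not condition on the eavesdropper's view. Indeed, the keys of \cite{SL} are already $(\ell+1)$-wise independent, because terminals may be observed, but no two of them are jointly secret. We are not aware of earlier work on joint secrecy in key-cast.

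\paragraph{Secure network coding and secret sharing}
The difference between individual and joint secrecy is familiar when edges are wiretapped \cite{CY,BN,CCMG}. Distributed multi-user secret sharing \cite{SM,KMM} also serves many users with separate secrets. There, the dealer writes directly to the storage nodes, so the shares need not be relayed through untrusted nodes. The fact that a receiver with $d$ helpers, any $\ell$ of which may be observed, must download $d/(d-\ell)$ times the size of its secret is known from communication-efficient secret sharing \cite{HLKB}. Our converse applies a conditional form of this fact repeatedly, each time exchanging $r$ observed helpers for $r$ observed terminals.

\paragraph{Regenerating codes}
The scheme of \cite{SL} propagates a symmetric random matrix, following product-matrix codes \cite{RSK} and their use for share dissemination \cite{SRR}. The symmetry is what ties the keys together. Our intermediate nodes use instead the bivariate-polynomial code of Wang and Zhang \cite{WZ}, specialized to a single newcomer; secure storage with cooperative regenerating codes is studied in \cite{KRV}. The bottleneck in our converse network, and the cut bound $\binom{h+1}{2}$, come from \cite{Dim,PER}. Adding up the contributions of several dealers is a standard device \cite{Ben}, and superposing MDS codes of different dimensions is reminiscent of \cite{HLKB,ZS}. Our contributions are the inequalities \eqref{eq:intro} for $A\neq\emptyset$, and a design of the terminals' shares, different in form from those of the intermediate nodes, that meets all the inequalities at once.

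\section{System Model}\label{S:model}
\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ and use boldface for vectors and matrices. Entropies are in base $q$. A set used as a subscript denotes a tuple of random variables, as in $K_I=(K_i:i\in I)$, or a side-by-side concatenation of matrices, as in $\bs U_A=[\bs U_i:i\in A]$. The Vandermonde vector of length $k$ at $\alpha\in\F$ is $(1,\alpha,\dots,\alpha^{k-1})^T$. Throughout, $0\le\ell<d$, $r\ge1$, and $h=d-\ell$.

An instance $\mathcal I=(\mathcal V,\mathcal E,\mathcal B,\mathcal S,\mathcal T)$ is based on a finite directed acyclic graph $(\mathcal V,\mathcal E)$, in which parallel edges are allowed. The sources $\mathcal S$ have no incoming edges. The terminals $\mathcal T$ have no outgoing edges, and are partitioned into nonempty sets $\mathcal T_1,\dots,\mathcal T_m$. All other nodes are called \emph{relays}. For a fixed $0\le x<|\mathcal S|$, the sets that the eavesdropper may observe are
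\[
\mathcal B=\{\beta\subseteq\mathcal V:\ |\beta\setminus\mathcal S|\le\ell,\ |\beta\cap\mathcal S|\le x\}.
\]
Note that $\beta$ may contain terminals.

\paragraph{Key-Codes}
Each source $s$ holds an unlimited supply $X_s$ of uniform symbols, independently of the other sources. In a key-code of blocklength $n$, every edge leaving a node $u$ carries an element of $\F^n$ that is a function of $X_u$. For $u\notin\mathcal S$, the variable $X_u$ is the tuple of messages entering $u$. The code defines keys $K_1,\dots,K_m$ with $H(K_i\mid X_t)=0$ for all $t\in\mathcal T_i$.

\begin{definition}[Joint Security]
A key-code is \emph{$r$-jointly secure} if
\begin{equation}\label{eq:joint}
H(K_I\mid X_\beta)=\sum_{i\in I}H(K_i)
\end{equation}
for every $I\subseteq[m]$ with $|I|\le r$ and every $\beta\in\mathcal B$ that is disjoint from $\bigcup_{i\in I}\mathcal T_i$.
\end{definition}

By the chain rule, this says that a key whose terminals are not observed stays perfectly secret even after any $r-1$ other keys are revealed to the eavesdropper.

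\begin{definition}[Capacity Region]
A nonnegative tuple $(R_1,\dots,R_m)$ is \emph{attained} by a code of blocklength $n$ if $H(K_i)\ge nR_i$ for all $i$. The region $\mathcal C_r(\mathcal I)$ of \emph{achievable} tuples is the closure of the set of tuples attained by $r$-jointly secure codes.
\end{definition}

\begin{definition}[$d$-Vertex Connected]
An instance is \emph{$d$-vertex connected} if, for every source $s$ and every $v\notin\mathcal S$, there are $d$ paths from $s$ to $v$, no two of which share an edge or an internal node. As in \cite{SL}, parallel edges from $s$ to $v$ count as separate paths.
\end{definition}

Given nonnegative rates and a set $A\subseteq[m]$, list $A$ in order of nonincreasing rate. Cut the list into consecutive groups $A_0,A_1,\dots$ of size $r$, where the last group may be smaller. With $R(I)=\sum_{i\in I}R_i$, define
\begin{equation}\label{eq:rho}
\rho(A)=\sum_{b\ge0}\frac{R(A_b)}{h+br},
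\qquad
\phi(a)=\sum_{k=0}^{a-1}\frac1{h+r\lfloor k/r\rfloor}.
\end{equation}
If all rates equal $R$, then $\rho(A)=R\,\phi(|A|)$.

\begin{definition}[The Region $\mathcal R$]
The region $\mathcal R=\mathcal R(d,\ell,r,m)$ consists of the tuples in $[0,h]^m$ that satisfy
\begin{equation}\label{eq:region}
R(I)+(h+|A|)\,\rho(A)\le\binom{h+|A|+1}{2}
\end{equation}
for all disjoint $A,I\subseteq[m]$ with $|A|\le\ell$ and $1\le|I|\le r$.
\end{definition}

Among all orderings of $A$, the sorted one maximizes the first sum in \eqref{eq:rho}. Thus $\rho(A)$ is a maximum of linear forms with nonnegative coefficients. It follows that $\mathcal R$ is a polytope, and that it is closed under decreasing any rate toward $0$.

\section{Preliminary Lemmas}\label{S:lemmas}
The first lemma, a form of Han's inequality \cite{Han}, is used in the converse. The other four are used in the construction.

\begin{lemma}\label{L:han}
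Let $Y_1,\dots,Y_p,Z$ be random variables on finite alphabets, and let $1\le g\le p$. If $H(Y_Q\mid Y_{[p]\setminus Q},Z)\ge c$ for every $Q\subseteq[p]$ of size $g$, then $H(Y_{[p]}\mid Z)\ge cp/g$.
\end{lemma}

\begin{proof}
Let $c_k=H(Y_k\mid Y_1,\dots,Y_{k-1},Z)$. Expanding by the chain rule and dropping conditions gives
\[
c\le H(Y_Q\mid Y_{[p]\setminus Q},Z)\le\sum_{k\in Q}c_k.
\]
The average of the right-hand side over all $Q$ of size $g$ is $\frac gp\sum_k c_k=\frac gp H(Y_{[p]}\mid Z)$.
\end{proof}

\begin{lemma}\label{L:rowcol}
Let $\bs M$ be uniform over $\F^{d\times L}$. Let $\bs V$ and $\bs W$ be fixed matrices with $d$ and $L$ rows, respectively, and let $j=\rank\bs V$. Then
\[
H(\bs V^T\bs M,\ \bs M\bs W)=jL+(d-j)\rank\bs W.
\]
\end{lemma}

\begin{proof}
The entropy depends only on the column spaces of $\bs V$ and $\bs W$. Multiplying $\bs M$ on either side by an invertible matrix leaves it uniform, so we may assume that both spaces are spanned by standard basis vectors. The pair then consists of $j$ rows and $\rank\bs W$ columns of $\bs M$, and the formula counts the entries that they cover.
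\end{proof}

\begin{lemma}\label{L:incr}
For integers $a\ge0$ and $0\le c\le r$,
\begin{equation}\label{eq:phiincr}
\phi(a+c)-\phi(a)\ge\frac{c}{h+a}.
\end{equation}
Moreover, writing $A^\tau=\{i\in A:R_i\ge\tau\}$, we have
\begin{equation}\label{eq:levels}
\rho(A)=\int_0^\infty\phi(|A^\tau|)\,d\tau,
\end{equation}
and for disjoint $A,I\subseteq[m]$ with $|I|\le r$,
\begin{equation}\label{eq:rhoincr}
\rho(A\cup I)-\rho(A)\ge\frac{R(I)}{h+|A|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_{k=a}^{a+r-1}\lfloor k/r\rfloor=a$, since both sides vanish at $a=0$ and grow by one when $a$ does. Hence the $r$ numbers $h+r\lfloor k/r\rfloor$, for $a\le k<a+r$, have mean $h+a$. By convexity, their reciprocals have mean at least $1/(h+a)$. The reciprocals are nonincreasing, so the first $c$ of them sum to at least $c/(h+a)$. This is \eqref{eq:phiincr}.

The $(k+1)$st largest rate in $A$ is the length of the interval $\{\tau>0:|A^\tau|>k\}$, and its coefficient in $\rho(A)$ is $1/(h+r\lfloor k/r\rfloor)$. Summing over $k$ gives \eqref{eq:levels}. Finally, \eqref{eq:phiincr} yields
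\[
\phi(|A^\tau|+|I^\tau|)-\phi(|A^\tau|)\ge\frac{|I^\tau|}{h+|A^\tau|}\ge\frac{|I^\tau|}{h+|A|},
\]
and integrating over $\tau$ gives \eqref{eq:rhoincr}.
\end{proof}

Next we show that $\rho$ is, up to scaling, the rank function of a family of subspaces.

\begin{lemma}\label{L:layers}
Let $R_1,\dots,R_m$ be nonnegative rationals. There is a positive even integer $n$, with all $nR_i$ integral, for which the following holds over every field with at least $m$ elements. There are matrices $\bs G_1,\dots,\bs G_m$ with equally many rows, such that $\bs G_i$ has $nR_i/h$ columns and
\[
\rank\bs G_A=n\rho(A)\qquad\text{for all }A\subseteq[m].
\]
\end{lemma}

\begin{proof}
Put $\delta_m=1/(h+mr)$ and
\[
\delta_b=\frac1{h+br}-\frac1{h+(b+1)r},\qquad 0\le b<m,
\]
so that $\delta_b+\dots+\delta_m=1/(h+br)$. The number $\min\{a,(b+1)r\}$ counts the integers $0\le k<a$ with $\lfloor k/r\rfloor\le b$. Therefore, for $0\le a\le m$,
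\begin{equation}\label{eq:mix}
\sum_{b=0}^m\delta_b\min\{a,(b+1)r\}=\phi(a).
\end{equation}

Let $\tau_1<\dots<\tau_p$ be the distinct positive rates, and let $\tau_0=0$. Choose an even $n$ for which all the numbers $nR_i$ and $n_{g,b}=n(\tau_g-\tau_{g-1})\delta_b$ are integers. For each $g\in[p]$ and $0\le b\le m$, create $n_{g,b}$ \emph{layers} of type $(g,b)$, each consisting of $(b+1)r$ new rows. Fix distinct field elements $\gamma_1,\dots,\gamma_m$. The matrix $\bs G_i$ gets one column for every layer whose type $(g,b)$ satisfies $\tau_g\le R_i$. This column is the Vandermonde vector at $\gamma_i$ in the rows of that layer, and is zero elsewhere.

The number of columns of $\bs G_i$ is $nR_i\sum_b\delta_b=nR_i/h$. Different layers occupy disjoint rows, so their ranks add, and
\[
\rank\bs G_A=\sum_{g,b}n_{g,b}\min\{|A^{\tau_g}|,(b+1)r\}.
\]
By \eqref{eq:mix}, this equals $n\sum_g(\tau_g-\tau_{g-1})\phi(|A^{\tau_g}|)$, which is $n\rho(A)$ by \eqref{eq:levels}.
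\end{proof}

The last lemma extracts keys from shares. It rests on Rado's theorem \cite{Rado}: given a finite family of finite sets of vectors, one can pick linearly independent representatives, one from each set, if and only if for every $k$ the union of any $k$ of the sets has rank at least $k$.

\begin{lemma}\label{L:extract}
Let $Z$ and $\bs y_i$, $i\in I$, be vector-valued linear functions of a uniform vector over $\F$. Let $\kappa_i\ge0$ be integers with
\[
H(\bs y_i:i\in I'\mid Z)\ge\sum_{i\in I'}\kappa_i\quad\text{for all }I'\subseteq I,
\]
and put $\kappa=\sum_{i\in I}\kappa_i$. Consider matrices $\bs\Lambda_i$ with $\kappa_i$ rows. There is a nonzero polynomial of degree at most $\kappa$ in their entries such that, wherever it does not vanish,
\[
H(\bs\Lambda_i\bs y_i:i\in I\mid Z)=\kappa.
\]
\end{lemma}

\begin{proof}
Regard each coordinate of each $\bs y_i$ as a linear form modulo the span of the coordinates of $Z$. Conditional entropy given $Z$ equals rank in this quotient space. Form a family in which the set of coordinates of $\bs y_i$ appears $\kappa_i$ times. The hypothesis implies Rado's condition, so we can select $\kappa_i$ coordinates from each $\bs y_i$ with all $\kappa$ selected forms independent.

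Hence, for some choice of the $\bs\Lambda_i$, the coefficient matrix of the $\kappa$ coordinates of $(\bs\Lambda_i\bs y_i:i\in I)$, taken in the quotient space, has a nonzero $\kappa\times\kappa$ minor. As a function of the $\bs\Lambda_i$, this minor is the required polynomial.
\end{proof}

\section{Joint secrecy in $d$-vertex connected networks}\label{S:main}
We first exhibit a $d$-vertex connected instance on which no tuple outside $\mathcal R$ is achievable. We then show that all of $\mathcal R$ is achievable on every $d$-vertex connected instance.

\begin{lemma}[Converse on jointly secure rates]\label{L:converse}
For every $m$, every number of sources, and every $0\le x<|\mathcal S|$, there is a $d$-vertex connected instance $\mathcal I^\star$ such that $\mathcal C_r(\mathcal I^\star)\subseteq\mathcal R(d,\ell,r,m)$ for all $r$.
\end{lemma}

\begin{proof}
The relays of $\mathcal I^\star$ are $u_1,\dots,u_d$ and $v_1,\dots,v_d$, and $\mathcal T_i=\{t_i\}$. The edges are as follows.
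\begin{itemize}
\item Each $u_k$ has $d$ parallel edges from every source.
\item Each $v_k$ has one edge from each of the $d$ nodes $v_1,\dots,v_{k-1},u_k,\dots,u_d$.
\item Each $t_i$ has one edge from each of $v_1,\dots,v_d$.
\end{itemize}
A source $s$ reaches $v_k$ along the paths $s\to u_j\to v_j\to v_k$ for $j<k$ and $s\to u_j\to v_k$ for $j\ge k$. It reaches $t_i$ along the paths $s\to u_j\to v_j\to t_i$. So the instance is $d$-vertex connected.

Take an $r$-jointly secure code of blocklength $n$, and put $R_i=H(K_i)/n$. Since $\mathcal R$ is closed, and is closed under decreasing rates, it suffices to show that this tuple lies in $\mathcal R$. Write $T_i=X_{t_i}$. Given the views of $v_1,\dots,v_\ell$, the key $K_i$ has full entropy and is determined by the remaining $h$ messages entering $t_i$. Hence $R_i\le h$.

Now fix $A$ and $I$ as in \eqref{eq:region}. Let $a=|A|$ and $j=\ell-a$, and put
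\[
Z=(X_{v_1},\dots,X_{v_j}),\qquad P=\{j+1,\dots,d\}.
\]
Thus $|P|=h+a$. We bound $H(T_A,T_I\mid Z)$ from both sides.

\paragraph*{Step 1 (the available randomness)}
Every $T_i$ is a function of $X_{v_1},\dots,X_{v_d}$. Given $X_{v_1},\dots,X_{v_{k-1}}$, only $d-k+1$ of the messages entering $v_k$ are undetermined. Hence
\begin{equation}\label{eq:upper}
H(T_A,T_I\mid Z)\le n\sum_{k\in P}(d-k+1)=n\binom{h+a+1}2.
\end{equation}

\paragraph*{Step 2 (the downloads of $A$)}
Fix a nonempty group $A_b$, and let $A'=A_0\cup\dots\cup A_{b-1}$, so that $|A'|=br<a$. For $k\in[d]$, let $Y_k$ be the tuple of messages that $v_k$ sends to the terminals indexed by $A_b$. For any $Q\subseteq P$ of size $h+br$, the set
\[
\beta=\{v_k:k\in[d]\setminus Q\}\cup\{t_i:i\in A'\}
\]
has $(d-h-br)+br=\ell$ elements and contains no terminal indexed by $A_b$. Therefore
\begin{align*}
nR(A_b)&\overset{(a)}{=}H(K_{A_b}\mid X_\beta)\\
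&\overset{(b)}{\le}H(Y_Q\mid X_\beta)\\
&\overset{(c)}{\le}H(Y_Q\mid Y_{P\setminus Q},Z,T_{A'}).
\end{align*}
Here (a) is \eqref{eq:joint}. Step (b) holds because $X_\beta$ and $Y_Q$ together determine $T_{A_b}$, and hence $K_{A_b}$. Step (c) holds because $X_\beta$ determines $Y_{P\setminus Q}$, $Z$, and $T_{A'}$. As $Y_P$ is part of $T_{A_b}$, Lemma~\ref{L:han} gives
\[
H(T_{A_b}\mid Z,T_{A'})\ge\frac{h+a}{h+br}\,nR(A_b).
\]
Summing over $b$ with the chain rule, we obtain
\begin{equation}\label{eq:lowerA}
H(T_A\mid Z)\ge n(h+a)\rho(A).
\end{equation}

\paragraph*{Step 3 (the keys of $I$)}
The pair $(Z,T_A)$ is the view of $j+a=\ell$ nodes, none of which is a terminal indexed by $I$. By \eqref{eq:joint},
\[
H(T_I\mid Z,T_A)\ge H(K_I\mid Z,T_A)=nR(I).
\]
Adding this to \eqref{eq:lowerA} and comparing with \eqref{eq:upper} proves \eqref{eq:region}.
\end{proof}

\begin{theorem}[Achievability: jointly secure multiple key-cast]\label{T:main}
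Let $\mathcal I$ be a $d$-vertex connected instance with $m$ terminal sets, in which the eavesdropper observes up to $\ell<d$ non-source nodes and up to $x<|\mathcal S|$ sources. Every rational tuple in $\mathcal R=\mathcal R(d,\ell,r,m)$ is attained by an $r$-jointly secure linear code. Consequently,
\[
\bigcap_{\mathcal I}\mathcal C_r(\mathcal I)=\mathcal C_r(\mathcal I^\star)=\mathcal R,
\]
where $\mathcal I$ ranges over all such instances.
\end{theorem}

\begin{proof}
Rational tuples are dense in $\mathcal R$, as rates may be rounded down. The second statement therefore follows from the first and Lemma~\ref{L:converse}.

Fix a rational tuple in $\mathcal R$, and take $n=2N$ and $\bs G_1,\dots,\bs G_m$ from Lemma~\ref{L:layers}. Twice below, we need a point at which finitely many nonzero polynomials are all nonzero. Such a point exists once the field size exceeds the sum of their degrees, and this sum will be bounded in terms of $|\mathcal V|,d,m,n$ only. We may thus assume that $q$ is large enough. Otherwise, we work over an extension field $\mathbb F_{q^\mu}$, which multiplies the blocklength by $\mu$ and leaves the rates unchanged.

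\subsection*{Code Design:}
Let $\mathcal L$ consist of the relays together with $d$ \emph{auxiliary} labels. Assign distinct field elements to the members of $\mathcal L$. For $u\in\mathcal L$, let $\bs v_u$ and $\bs w_u$ be the corresponding Vandermonde vectors of lengths $d$ and $d+1$. Let
\[
\bs W_u=\bs I_N\otimes\bs w_u\in\F^{(d+1)N\times N}
\]
be the block-diagonal matrix with $N$ copies of $\bs w_u$. For $J\subseteq\mathcal L$ with $|J|\le d+1$, the matrix $\bs W_J$ has rank $|J|N$.

We set $\bs U_i=\bs\Phi\bs G_i$, where $\bs\Phi$ has $(d+1)N$ rows and is chosen so that
\begin{equation}\label{eq:generic}
\rank[\bs W_J,\bs U_A]=\min\{(d+1)N,\ |J|N+n\rho(A)\}
\end{equation}
for all $J\subseteq\mathcal L$ with $|J|\le\ell$ and all $A\subseteq[m]$. To see that this is possible, fix $J$ and $A$. The right-hand side is an upper bound for every $\bs\Phi$. It is reached for some $\bs\Phi$, because $n\rho(A)$ independent columns of $\bs G_A$ can be mapped to arbitrary vectors. So \eqref{eq:generic} holds whenever a certain minor does not vanish, and this minor is a nonzero polynomial in $\bs\Phi$ of degree at most $(d+1)N$. We choose $\bs\Phi$ so that none of these minors vanishes.

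Each source $s$ draws a uniform matrix $\bs M^{(s)}\in\F^{d\times(d+1)N}$, and we put $\bs M=\sum_s\bs M^{(s)}$. The \emph{shares} of $u\in\mathcal L$ and of $t\in\mathcal T_i$ are
\[
\sigma_u(\bs M)=(\bs v_u^T\bs M,\ \bs M\bs W_u),\qquad
\sigma_t(\bs M)=\bs M\bs U_i.
\]
Let $Z_{J,A}$ denote the tuple formed by $\bs M\bs U_A$ and the shares $\sigma_u(\bs M)$, $u\in J$. Call a triple $(J,A,I)$ \emph{admissible} if $J\subseteq\mathcal L$, the sets $A,I\subseteq[m]$ are disjoint, $|J|+|A|=\ell$, and $1\le|I|\le r$.

\begin{claim}\label{C:entropy}
For every admissible triple,
\[
H(\bs M\bs U_I\mid Z_{J,A})\ge nR(I).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{C:entropy}]
Let $a=|A|$, so that $d-|J|=h+a$. By two applications of Lemma~\ref{L:rowcol}, the entropy in question is $(h+a)\Delta$, where
\[
\Delta=\rank[\bs W_J,\bs U_{A\cup I}]-\rank[\bs W_J,\bs U_A].
\]
The first rank is given by \eqref{eq:generic}, and the second is at most $|J|N+n\rho(A)$. Since $N=n/2$,
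\[
\frac\Delta n\ge\min\Big\{\frac{h+a+1}2-\rho(A),\ \rho(A\cup I)-\rho(A)\Big\}.
\]
Both terms of the minimum are at least $R(I)/(h+a)$, the first by \eqref{eq:region} and the second by \eqref{eq:rhoincr}.
\end{proof}

Let $\bs y_i$ list the entries of $\bs M\bs U_i$. A triple stays admissible when $I$ is replaced by a nonempty subset. Hence Lemma~\ref{L:extract} applies to every admissible triple, with $Z=Z_{J,A}$ and $\kappa_i=nR_i$. Choose $\bs\Lambda_1,\dots,\bs\Lambda_m$ so that none of the resulting polynomials vanishes, and define the keys by
\[
K_i=\bs\Lambda_i\bs y_i\in\F^{nR_i}.
\]
Then, for every admissible triple,
\begin{equation}\label{eq:keys}
H(K_I\mid Z_{J,A})=nR(I).
\end{equation}

\subsection*{Encoding:}
\paragraph*{Step 1}
Suppose that a non-source node $v$ has $p$ distinct relay parents. Of the $d$ disjoint paths from a source to $v$, at most $p$ enter $v$ from a relay, and the others are single edges. Thus every source has at least $d-p$ edges into $v$. Choose a set $\mathcal H(v)\subseteq\mathcal L$ of $d$ \emph{helpers}, consisting of $\min\{p,d\}$ relay parents and $\max\{d-p,0\}$ auxiliary labels. For each auxiliary helper, reserve one edge into $v$ from every source.

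In the next two steps, each helper supplies a linear function $f(\bs M)$. A relay computes this value from its share. For an auxiliary helper, every source $s$ sends $f(\bs M^{(s)})$ on its reserved edge, and $v$ adds the results. All unused edges carry zeros.

\paragraph*{Step 2}
We process the relays in topological order. A relay $v$ obtains from each $u\in\mathcal H(v)$ the two vectors
\[
\bs v_u^T\bs M\bs W_v\quad\text{and}\quad\bs v_v^T\bs M\bs W_u,
\]
both of which are determined by $\sigma_u(\bs M)$. The $d$ vectors $\bs v_u$ are independent, so the messages of the first kind determine $\bs M\bs W_v$. From this, $v$ computes $\bs v_v^T\bs M\bs W_v$ itself. Together with the messages of the second kind, it now has $\bs v_v^T\bs M\bs W_J$ for $J=\mathcal H(v)\cup\{v\}$. As $|J|=d+1$, the matrix $\bs W_J$ is invertible, and $v$ recovers $\bs v_v^T\bs M$. By induction, every relay obtains its share.

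\paragraph*{Step 3}
A terminal $t\in\mathcal T_i$ obtains $\bs v_u^T\bs M\bs U_i$ from each $u\in\mathcal H(t)$.

\subsection*{Decoding:}
The terminal inverts a $d\times d$ Vandermonde matrix to find $\bs M\bs U_i$, and outputs $K_i=\bs\Lambda_i\bs y_i$. The whole procedure is listed in Algorithm~\ref{A:code}.

\subsection*{Key-Rate:}
An edge into a relay carries at most $2N=n$ symbols. An edge into a terminal of $\mathcal T_i$ carries at most $nR_i/h\le n$ symbols. So the code has blocklength $n$. By \eqref{eq:keys} with $A=\emptyset$ and $I=\{i\}$, the key $K_i$ is uniform over $\F^{nR_i}$.

\subsection*{Security Proof:}
Fix $\beta$ and a nonempty $I$ as in \eqref{eq:joint}. Let $A$ index the terminal sets that meet $\beta$. Then $A\cap I=\emptyset$, and $\beta$ contains at most $\ell-|A|$ relays. Add auxiliary labels to these relays to form a set $J$ of size exactly $\ell-|A|$. The triple $(J,A,I)$ is admissible.

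Choose a source $s^\ast\notin\beta$, and let $E=(X_s:s\neq s^\ast)$. Since $\bs M^{(s^\ast)}$ is uniform and independent of $E$, the sum $\bs M$ is independent of $E$.

By Steps 1--3, every message entering a node $v$ is a function of $\sigma_v(\bs M)$ or of one of the $\sigma_v(\bs M^{(s)})$. Moreover, by linearity,
\[
\sigma_v(\bs M^{(s^\ast)})=\sigma_v(\bs M)-\sum_{s\ne s^\ast}\sigma_v(\bs M^{(s)}).
\]
It follows that $X_\beta$ is a function of $(Z_{J,A},E)$. Hence
\begin{align*}
H(K_I\mid X_\beta)&\ge H(K_I\mid Z_{J,A},E)\\
&\overset{(a)}{=}H(K_I\mid Z_{J,A})
\overset{(b)}{=}\sum_{i\in I}H(K_i),
\end{align*}
where (a) holds because $K_I$ and $Z_{J,A}$ are functions of $\bs M$, and (b) is \eqref{eq:keys}. The reverse inequality always holds, so \eqref{eq:joint} is proved.
\end{proof}

\begin{algorithm}[t]
\caption{Jointly secure multiple key-cast}\label{A:code}
\begin{algorithmic}[1]
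\State Each source $s$ draws $\bs M^{(s)}$. Together, the sources act as the auxiliary helpers for $\bs M=\sum_s\bs M^{(s)}$.
\ForAll{relays $v$, in topological order}
\State Get $\bs v_u^T\bs M\bs W_v$ and $\bs v_v^T\bs M\bs W_u$ from each $u\in\mathcal H(v)$.
\State Solve for $\bs M\bs W_v$, and then for $\bs v_v^T\bs M$.
\EndFor
\ForAll{$i\in[m]$ and $t\in\mathcal T_i$}
\State Get $\bs v_u^T\bs M\bs U_i$ from each $u\in\mathcal H(t)$.
\State Solve for $\bs M\bs U_i$, and apply $\bs\Lambda_i$ to its entries.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Scope]
As with the rate $d-\ell$ in \cite{SL}, optimality refers to the class of all $d$-vertex connected instances. A particular instance may have a larger region. The converse uses the assumption, also made in \cite{SL}, that relays have no randomness of their own. The matrices $\bs U_i$ and $\bs\Lambda_i$ depend on the number of relays, but not on how the relays are connected.
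\end{remark}

\section{The cost of joint secrecy}\label{S:cost}
We now evaluate $\mathcal R$. We begin with the two extreme values of $r$, where the cut bounds suffice, and then turn to the intermediate values, where in general they do not.

\begin{corollary}[Individual secrecy, multiple sources]\label{C:one}
We have $\mathcal R(d,\ell,1,m)=[0,h]^m$. Thus every $d$-vertex connected instance supports individually secret keys of rate $d-\ell$, even if the eavesdropper observes all sources but one.
\end{corollary}

\begin{proof}
For $r=1$, $|A|=a$, and all rates equal to $h$, inequality \eqref{eq:region} is equivalent to
\[
\sum_{k=0}^{a}\Big(\frac h{h+k}-\frac12\Big)\le\frac h2.
\]
Only the terms with $k<h$ are positive, and each of them is at most $1/2$.
\end{proof}

This removes the factor $(|\mathcal S|-x)/|\mathcal S|$ from \cite[Corollary~1]{SL}. The gain comes from adding the sources' matrices as they enter the network, instead of carrying them separately.

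\begin{corollary}[Joint secrecy of all keys]\label{C:all}
For $r\ge m$,
\[
\mathcal R=\Big\{(R_1,\dots,R_m)\in[0,h]^m:\ \sum_{i=1}^mR_i\le\binom{h+1}2\Big\}.
\]
\end{corollary}

\begin{proof}
The bound on the sum is \eqref{eq:region} with $A=\emptyset$ and $I=[m]$. Conversely, assume this bound, and let $a=|A|$. Since $\rho(A)=R(A)/h$, the left-hand side of \eqref{eq:region} is at most
\[
\frac{h+a}{h}\,R(A\cup I)\le\frac{(h+a)(h+1)}2\le\binom{h+a+1}2,
\]
as required.
\end{proof}

\begin{remark}[Messages in place of keys]
When $r\ge m$, the map $\bs M\mapsto(K_1,\dots,K_m)$ is linear and onto. A single source holding independent uniform messages can therefore draw $\bs M$ uniformly among the matrices that map to these messages, and the joint distribution of all variables is unchanged. So every single-source $d$-vertex connected instance carries $\lfloor(h+1)/2\rfloor$ independent, jointly secure multicast sessions at once, each at the full rate $h$.
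\end{remark}

\begin{corollary}[Equal rates]\label{C:sym}
The largest common key rate that is achievable with $r$-joint security on every $d$-vertex connected instance with $m$ terminal sets is
\[
\min\Bigg\{h,\ \min_{a}\ \frac{\binom{h+a+1}2}{\min\{r,m-a\}+(h+a)\phi(a)}\Bigg\},
\]
where $a$ ranges over $0\le a\le\min\{\ell,m-1\}$.
\end{corollary}

\begin{proof}
In \eqref{eq:region}, substitute $\rho(A)=R\,\phi(|A|)$ and take $I$ as large as possible.
\end{proof}

For example, let $d=5$ and $\ell=r=2$. The cut bounds $R\le h$ and $2R\le\binom{h+1}2$ both give $R\le3$, and rate $3$ is achievable for $m\le3$. For every $m\ge4$, the term $a=2$ lowers the optimal rate to $45/16$.

Finally, we ask how much joint secrecy is available with no loss in rate. Let $r^\star(d,\ell)$ be the largest $r$ for which keys of rate $h$ are achievable with $r$-joint security on every $d$-vertex connected instance, for every $m$. By Corollary~\ref{C:one}, $r^\star\ge1$.

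\begin{corollary}[Joint secrecy at full rate]\label{C:free}
Let $\theta=(\sqrt{17}-1)/8\approx0.39$. For all $0\le\ell<d$,
\[
\lfloor\theta h\rfloor\le r^\star\le\frac{h+1}2.
\]
Moreover:
\begin{itemize}
\item[(i)] If $\ell\le d/4$, then $r^\star=\big\lfloor\frac{h+1}2-\frac{\ell(\ell-1)}{2h}\big\rfloor$.
\item[(ii)] If $\ell>d/2$, then $r^\star<\theta h+2$.
\end{itemize}
\end{corollary}

\begin{proof}
By Corollary~\ref{C:sym}, rate $h$ is achievable for every $m$ if and only if
\begin{equation}\label{eq:full}
\frac{r}{h+a}+\phi(a)\le\frac{h+a+1}{2h}\qquad\text{for }0\le a\le\ell.
\end{equation}
The case $a=0$ gives $r^\star\le(h+1)/2$.

\paragraph*{Part (i)}
If $r\ge\ell$, then $\phi(a)=a/h$ for $a\le\ell$, and \eqref{eq:full} becomes $rh\le\binom{h+1}2-\binom a2$. The strongest of these conditions has $a=\ell$, and it says that $r\le r_0$, where $r_0$ is the value stated in (i). If $\ell\le d/4$, then $h\ge3\ell$, and hence $r_0\ge\max\{\ell,1\}$. So $r_0$ satisfies \eqref{eq:full}, and no larger $r$ does.

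\paragraph*{The lower bound}
By \eqref{eq:phiincr}, the left-hand side of \eqref{eq:full} is at most $\phi(a+r)$. By \eqref{eq:rho}, equality holds when $r$ divides $a$. Put $y=r/h$ and
\[
D_b(y)=y+y\sum_{k=1}^b\Big(\frac1{1+ky}-\frac12\Big).
\]
Since $\phi(br+r)=\sum_{k=0}^b y/(1+ky)$, the inequality in \eqref{eq:full} at $a=br$ reads
\begin{equation}\label{eq:Db}
D_b(y)\le\frac12+\frac1{2h}.
\end{equation}
Both $\phi(a+r)$ and the right-hand side of \eqref{eq:full} are affine in $a$ between consecutive multiples of $r$. It therefore suffices to show that $D_b(y)\le1/2$ for all $b\ge0$ and $0<y\le\theta$.

Suppose first that $1/3\le y\le\theta$. The summands of $D_b$ are then positive exactly for $k\le2$, so
\[
D_b(y)\le D_2(y)=\frac y{1+y}+\frac y{1+2y}.
\]
The function $D_2$ is increasing, and $D_2(\theta)=1/2$ because $4\theta^2+\theta=1$.

Suppose next that $y<1/3$. The function $f(z)=\max\{0,\frac1{1+z}-\frac12\}$ is convex on $[0,\infty)$. So $yf(ky)$ is at most the integral of $f$ over the interval of length $y$ centered at $ky$, and
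\[
D_b(y)\le y+\int_{y/2}^1f(z)\,dz=\frac{5y}4+\ln\frac4{2+y}-\frac12.
\]
The last expression increases with $y$. At $y=1/3$, it equals $\ln\frac{12}7-\frac1{12}<\frac12$.

\paragraph*{Part (ii)}
Let $r=r^\star$. If $\ell>d/2$, then $2r\le h+1\le\ell$. Hence $y\le1$, and \eqref{eq:Db} must hold for $b=2$. That is, $D_2(y)-D_2(\theta)\le1/(2h)$. The derivative of $D_2$ is at least $\frac14+\frac19=\frac{13}{36}$ on $[0,1]$, so $r\le\theta h+\frac{18}{13}$.
\end{proof}

\begin{remark}[Comparison with the symmetric-matrix code]\label{R:leak}
In the single-source code of \cite{SL}, every relay and every terminal set has its own Vandermonde vector $\bs v$ and holds $\bs S\bs v$, where $\bs S$ is a random symmetric $d\times d$ matrix. Suppose that the shares of $\ell$ relays and $k\le h$ terminal sets are given. By symmetry, they determine the inner products of any further share with $\ell+k$ independent vectors, so that share has conditional entropy at most $h-k$. For $r\le h+1$, the shares of $r$ terminal sets thus have entropy at most $rh-\binom r2$ given $\ell$ relays.

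Consequently, on a network with at least $\ell$ relays, $r$-jointly secure keys derived from these shares in any way have common rate at most $h-(r-1)/2$. That code reaches the full rate only for $r=1$. For instance, with $d=20$ and $\ell=3$, Corollary~\ref{C:free} gives any number of keys of rate $17$, every $8$ of which are jointly secret. At the same level of secrecy, the symmetric-matrix shares allow rate at most $13.5$.
\end{remark}

\end{document}
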